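# Exact RNNs: The Hölder Threshold for Error-Recurrence Zero Finding Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zeroing neural network can cancel an unknown disturbance exactly with a signum term, but smoothing that term leaves a residual error. This paper determines how regular an exact network can be. We consider time-invariant error recurrence systems with finitely many internal neurons, started from a preset internal state and fed with the noise-free computing error. The disturbance is any signal with a known bound on its Hölder norm of order $\sigma>0$. Let $k$ be the integer part of $\sigma$. For every $0<\gamma<k/(k+1)$ we construct a system with locally $\gamma$-Hölder right-hand side, all of whose solutions have zero error after a predefined time, whatever the initial error. For $\gamma>k/(k+1)$, no such system makes every solution settle in finite time, however many neurons it has. For $\sigma<1$, no continuous one does. The threshold is therefore the staircase $0,\frac12,\frac23,\frac34,\dots$, and fractional smoothness of the disturbance does not raise it. The endpoint $\gamma=k/(k+1)$, $k\ge1$, is left open.

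## 1. Introduction

Zeroing neural networks (ZNNs) are recurrent neural networks (RNNs) that solve a time-variant equation by imposing a chosen differential equation on its residual [2]. Power laws in that equation make the residual vanish in finite time, or in a time bounded independently of the initial error [3]. Such laws are Hölder continuous but not Lipschitz. Without disturbances, every Hölder exponent below one permits finite-time settling.

Disturbances change the picture. Sun, Li and Wang [1] write the network as an error recurrence system (ERS), consisting of a rectifying action, a compensation term and a lumped disturbance. They give two compensation terms. The signum term is exact but discontinuous, and its smoothed version is regular but reaches only a residual set. This raises the question of how much regularity has to be given up for exactness, if the compensation may have its own neurons and an arbitrary design.

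Sliding-mode theory provides the closest earlier results. Levant's differentiators [4, 5] reconstruct any disturbance with a bounded $k$th derivative in finite time, and predefined-time versions are available [6]. Their outputs are continuous, but one internal equation contains a signum. The same holds for the differentiator with Lipschitz output in [7], while the one in [8] stores a whole segment of the past signal. For continuous differentiators, inexactness on general signals is described in [9] as a well-known fact. The internal model principle [10] points the same way, since an exact regulator must be able to generate every disturbance that it rejects. However, a non-Lipschitz equation can have many solutions from one initial state, so this principle does not settle the question.

In this paper the threshold exponent is determined for every Hölder class of disturbances. An elementary estimate on the separation of solutions excludes exponents above $\sigma/(\sigma+1)$. We show that the true threshold is $\lfloor\sigma\rfloor/(\lfloor\sigma\rfloor+1)$. The construction rests on a finite-dimensional internal model of nearly optimal regularity. The matching obstruction is topological.

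Several ideas are borrowed. Lowering dimension by means of trees goes back to Kolmogorov and Arnold [11], and our state space resembles the inverse limits of branched manifolds in [12]. Fine patterns carried by a coarse flow and renewed after short times are familiar from convex integration [13]. The encoding of derivatives adapts Assouad's embedding [14]. Projecting dynamics to finite dimension follows [15, 16]. Executing a map through an auxiliary register follows Branicky [17], and the first step of the converse is a locking argument in the manner of [18].

## 2. Exact ZNNs as systems with error recurrence

Let $e$ be the computing error of a time-variant zero finding problem. The channels of the ERS in [1] are decoupled, so we take $e$ to be scalar. We allow the compensation term to have finitely many neurons:

$$
\dot e=r(e)+s(e,v)+w(t),\qquad \dot v=g(e,v),\qquad v(0)=v_0\in\mathbb R^N. \tag{1}
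$$

The designer chooses $N,r,s,g$ and $v_0$. We call (1) a $C^\gamma$ ERS if $r,s,g$ are locally Hölder with exponent $\gamma$. Solutions are classical and need not be unique.

Write $\sigma=l+\mu$, with $l\ge0$ an integer and $0<\mu\le1$. Let $\mathcal W^\sigma(\varpi)$ be the set of signals on $[0,\infty)$ such that $w,\dots,w^{(l)}$ are bounded by $\varpi$ and $w^{(l)}$ is $\mu$-Hölder with constant $\varpi$. Thus $\mathcal W^1(\varpi)$ consists of bounded Lipschitz signals.

**Exact Convergence Problem (ECP)**

Find an ERS such that, for every $w\in\mathcal W^\sigma(\varpi)$ and every $e(0)$, each maximal solution exists on $[0,\infty)$ and has $e(t)=0$ for all sufficiently large $t$.

**Theorem 1.** *Let $\sigma,\varpi>0$ and $k=\lfloor\sigma\rfloor$.*

*i) If $0<\gamma<k/(k+1)$, then for every $T>0$ there is a $C^\gamma$ ERS that solves the ECP, with all solutions bounded and $e(t)=0$ for $t\ge T$.*

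*ii) If $\gamma>k/(k+1)$, no $C^\gamma$ ERS solves the ECP, even for one fixed value of $e(0)$. If $k=0$, no continuous ERS does.*

As an example, consider the optimality system $M(t)z=u(t)$ of a time-variant quadratic program, with $M$ invertible and continuously differentiable. Put $e=Mz-u$. The model $M\dot z=-\dot Mz+r+s$ does not use $\dot u$, and it gives (1) with $w=-\dot u$. If $\dot u$ and $\ddot u$ have known bounds, it can be made exact in predefined time with any exponent below $1/2$, and with none above.

Part i) is proved in Sections 3–5 and part ii) in Section 6. In Sections 3–5 we fix $k\ge1$, put

$$K=k+1,$$

and take a small $\varepsilon>0$. In exponents, $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ have constants depending only on $k$. Other constants $C,c>0$ may also depend on $\varepsilon$ and on dimensions. We write $|\cdot|$ for the maximum norm, $\mathbb T=\mathbb R/\mathbb Z$, and $\mathrm{sig}^\gamma(x)=|x|^\gamma\operatorname{sgn}x$. Hölder functions on subsets are extended componentwise by McShane's formula.

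For a Lipschitz function $u\ge0$ and small $\tau$, integration gives

$$
u(0)\le C\tau^K,\quad \dot u\le C\max(u,\tau^K)^{k/K-O(\varepsilon)}
\quad\Longrightarrow\quad u\le\tau^{K-O(\varepsilon)}\ \text{ on }[0,C\tau]. \tag{2}
$$

We also need the following case of the theorem of Hunt and Kaloshin, in which the thickness exponent is zero.

**Lemma 1** [15]. *Let $A\subset\ell^2$ be compact with finite upper box dimension. Suppose that, for small $d$, it lies within distance $d$ of a subspace of dimension $O(\log(1/d))$. Then there is a bounded linear map $L$ into some $\mathbb R^N$ such that $\|x-x'\|_2\le C|Lx-Lx'|^{1-\varepsilon}$ on $A$.*

## 3. ERS design using folded power laws

We first build an internal model whose output can be steered at any rate $\nu$ with $|\nu|\le1$. The first coordinate of its state $\xi$ is a clock $t\in\mathbb T$.

**Theorem 2.** *For every $m\ge1$ there are a space $\mathcal S=\mathbb T\times\mathbb R^N$, a closed set $Y\subset\mathcal S$, a bounded vector field $f$ on $\mathcal S$ with first component $1$, and a map $H:\mathcal S\to\mathbb R^m$ with the following properties. The map $H$ is proper on $Y$ and sends $Y\cap\{t=0\}$ onto $\mathbb R^m$. For $|\xi-\xi'|\le1$,*

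$$
|f(\xi)-f(\xi')|\le C|\xi-\xi'|^{k/K-O(\varepsilon)},\qquad
|H(\xi)-H(\xi')|\le C|\xi-\xi'|^{1/K-O(\varepsilon)}.
$$

*i) From every point of $Y$ there starts a solution of $\dot\xi=f(\xi)$ that stays in $Y$ and along which $H$ is $1$-Lipschitz in time.*

*ii) For every small $h>0$ there is a continuous map $R(\xi,\nu)\in\mathcal S$, defined for $\operatorname{dist}(\xi,Y)\le h^{K+\sqrt\varepsilon}$ and $|\nu|\le1$, that advances the clock by $h$ and satisfies*

$$
\operatorname{dist}(R,Y)\le h^{2K},\qquad |H(R)-H(\xi)-h\nu|\le h/50.
$$

*Every solution of $\dot\xi=f(\xi)$ starting at $\xi$ is within $h^{K-O(\varepsilon)}$ of $R$ after time $h$.*

We start with $m=1$ and infinitely many variables. Those of level $j$ have size $\tau_j^K$ and speed about $\tau_j^k$. They carry a share of about $\tau_j$ of the output and pass it on to level $j-1$. Each lives for a short time and is born as a folded copy of a coarser variable, which is then tied to it. Only boundedly many variables are therefore free at any instant.

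### 3.1. Time slots

Take a large integer $n_{-1}$ and set $n_{j+1}=\lceil(1+\varepsilon)n_j\rceil$ and $\tau_j=4^{-n_j}$. Then

$$\tau_j^{1+\varepsilon}/4\le\tau_{j+1}\le\tau_j^{1+\varepsilon}.$$

The factors $C^j$ and $n_j$ are $\tau_j^{-o(1)}$. By increasing $n_{-1}$ we can make both $\sum_j1/n_j$ and $\sum_jC^jn_j^2\tau_j^c$ arbitrarily small. This is used without further comment.

For a shift $\iota\in\{0,1,2\}$, let $\Gamma_{j,\iota}=\iota/3+\tau_j\mathbb Z\subset\mathbb T$. These grids increase with $j$. Since $1/\tau_j\equiv1\pmod 3$, the three grids of one level are $\tau_j/3$ apart.

For $j\ge1$, a *cell* of level $j$ and shift $\iota$ is an interval between consecutive points of $\Gamma_{j,\iota}$ whose distance from $\Gamma_{j-2,\iota}$ is at least $\tau_{j-1}$. Its open middle seven eighths is a *slot*. A slot is *live* at the times it contains. Slots with the same shift, and the same level modulo $K+1$, form a *register*. There are $3(K+1)$ registers.

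Two properties follow.

**(P1)** A cell of level $i$ is at distance at least $\tau_{i-1}$ from the endpoints of every slot of lower level in its register. Indeed, these endpoints lie in $\Gamma_{i-2,\iota}$.

**(P2)** At each level $j$, every time lies in the closed middle two thirds of a cell. Indeed, at most one shift has a point of $\Gamma_{j,\iota}$ at distance less than $\tau_j/6$, and at most one has a point of $\Gamma_{j-2,\iota}$ within $2\tau_{j-1}$.

The slots of a register are nested or disjoint. The *parent* of a slot is the smallest slot of its register that strictly contains it, if there is one. A live slot has at most one live child.

By (P2) there are smooth weights $\lambda_\alpha\ge0$, supported in the middle three quarters of the cell of the slot $\alpha$, that sum to one at each level. Let $\chi_\alpha$ be a smooth cut-off with compact support in $\alpha$, equal to one on the support of $\lambda_\alpha$. Both functions vary on the time scale $\tau_j$.

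For a slot $\alpha=(t_1,t_2)$ of level $j$, put

$$
a_\alpha=\tau_j^K,\qquad \rho_\alpha(t)=\frac{(t-t_1)(t_2-t)}{t_2-t_1},\qquad \ell_\alpha=\rho_\alpha^K,
$$

with $\rho_\alpha=0$ outside $\alpha$. Then $\ell_\alpha\le a_\alpha/16$ and $|\dot\ell_\alpha|\le K\rho_\alpha^k$. Subscripts are dropped when only one slot is involved.

We need a continuous function $\beta_\alpha$ on $\alpha$ that has derivative one on every smaller slot of the register inside $\alpha$, and satisfies

$$
|\beta_\alpha|\le\tau_j^{\varepsilon/2}\min\{\rho_\alpha,\ \tau_{j+1}^K/\tau_j^k\},\qquad
|\beta_\alpha(t)-\beta_\alpha(t')|\le|t-t'|^{1-o(1)}, \tag{3}
$$

uniformly in $\alpha$ as $|t-t'|\to0$.

To construct it, start from zero and treat the levels $i=j+(K+1),\,j+2(K+1),\dots$ in turn. On each level-$i$ cell of the register inside $\alpha$, the current function has a constant slope $1-u$. Add a continuous function that vanishes at the ends of the cell and has slope $u$ on the slot and $-7u$ on the two margins. This makes no change inside slots already treated, and it multiplies $u$ by $8$ on the margins.

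The level-$i$ correction thus has slope at most $8^i$ and size at most $8^i\tau_i$. By (P1), it vanishes unless $\tau_{i-1}\le2\rho_\alpha$. Summation gives (3), because $\tau_{j+K+1}\le\tau_j^{1+(K+1)\varepsilon}$ and $\tau_{j+1}^K/\tau_j^k\ge c\tau_j^{1+K\varepsilon}$.

### 3.2. Folded variables

Fix a function $\Phi$ with $\Phi(u)=0$ for $u\le0$, $\Phi(u)=u^K$ for small $u>0$, and $\Phi(u)=u$ for $u\ge1$. Let it be smooth with $\Phi'>0$ on $(0,\infty)$. For each slot define

$$
\phi(t,q)=\ell\,\Phi(q/\ell)\quad(q\le a/2),\qquad \phi(t,a-q)=a-\phi(t,q).
$$

Thus $\phi(t,\cdot)$ maps $[0,a]$ homeomorphically onto itself and is constant on each side of this interval. For $q\le a/2$,

$$
c\min(\phi/\ell,1)^{k/K}\le\partial_q\phi\le C\min(\phi/\ell,1)^{k/K},\qquad
|\partial_t\phi|\le C\rho^k\,\partial_q\phi. \tag{4}
$$

Let $\Psi(t,q)\in[-1,1]$ be smooth and odd about $q=a/2$, with $\Psi=1$ for $q\le-\ell$ and $\Psi=-1$ on $[0,a/4]$. Take it to be a fixed function of $q/\ell$ for $q\le0$, and of $q/a$ on $[0,a]$.

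Given a number $q_\alpha$ for each live slot, write $\Psi_\alpha=\Psi(t,q_\alpha)$ and $\phi_\alpha=\phi(t,q_\alpha)$. For $\alpha$ of level $j$ define

$$
V_\alpha=C_0\rho_\alpha^k\Psi_\alpha+n_j\tau_j^k\lambda_\alpha(\Psi_\alpha+\nu_j),
\qquad
\nu_j=-\sum_{\alpha'\text{ of level }j+1}\lambda_{\alpha'}\Psi_{\alpha'}. \tag{5}
$$

The second formula is also used for $j=0$. The large constant $C_0$ depends only on $k$ and $\Phi$, and is fixed before $n_{-1}$.

We have $|\nu_j|\le1$ and $|V_\alpha|\le Cn_j\rho_\alpha^k$. Each of the first two differentiations of $V_\alpha$ multiplies this bound by at most

- $C/\min(\rho_\alpha,\tau_{j+1})$, for the variable $t$;
- $C/\rho_\alpha^K$, for the variable $q_\alpha$;
- $C/\tau_{j+1}^K$, for a variable of level $j+1$.

Hence, by (3), $\beta_\alpha V_\alpha$ is $\frac12$-Lipschitz in the variables $q$.

The state is a sequence $x=(x_0,(x_{j,\iota}))$. When a slot $\alpha$ of level $j$ and shift $\iota$ is live, write $x_\alpha=x_{j,\iota}$. Otherwise that coordinate is *idle*. In order of increasing level, define

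$$
P_\alpha=q_\pi-\beta_\pi V_\pi,\qquad p_\alpha=\operatorname{dist}(P_\alpha,2a_\alpha\mathbb Z),\qquad
q_\alpha=p_\alpha+x_\alpha,\qquad b_\alpha=p_\alpha-\phi_\alpha. \tag{6}
$$

Here $\pi$ is the parent of $\alpha$, and $P_\alpha=0$ if there is no parent. The definition is not circular, since $V_\pi$ involves only levels below that of $\alpha$.

Let $X$ be the closed set of pairs $(t,x)$ whose idle coordinates vanish and whose live slots satisfy

$$b_\alpha=0,\qquad -\ell_\alpha\le q_\alpha\le a_\alpha+\ell_\alpha.$$

On $X$ we have $|x_\alpha|\le\ell_\alpha$, while $x_0$ is arbitrary. The output is

$$
H=x_0+\sum_{j\ge1}\ \sum_{\alpha\text{ of level }j}\frac{\chi_\alpha q_\alpha}{n_j\tau_j^k}.
$$

Level $j$ contributes $O(\tau_j/n_j)$ on $X$. We write $H_I$ for the sum truncated at level $I$.

### 3.3. Attracting laws

For $0<\kappa<1$, let $\varsigma_\alpha$ be the slope $\pm1$ of $\operatorname{dist}(\cdot,2a_\alpha\mathbb Z)$ at $P_\alpha$, multiplied by

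$$\min\{1,\ \operatorname{dist}(P_\alpha,a_\alpha\mathbb Z)/(\kappa\ell_\alpha)\}.$$

For $\kappa=0$, use the slope itself. In both cases $\varsigma_\alpha=0$ on $a_\alpha\mathbb Z$. Consider the equations

$$
\begin{aligned}
y_\alpha&=\partial_t\phi_\alpha+\partial_q\phi_\alpha\,\dot q_\alpha-2K\operatorname{sgn}(b_\alpha)\min(|b_\alpha|,2\ell_\alpha)^{k/K},\\
\dot q_\pi&=V_\pi+\beta_\pi\dot V_\pi+\varsigma_\alpha y_\alpha,\\
\dot x_\alpha&=\dot q_\alpha-|\varsigma_\alpha|y_\alpha,\qquad \dot x_0=\nu_0.
\end{aligned} \tag{7}
$$

The second line holds for every live slot $\pi$. There $\alpha$ is its live child, and the last term is omitted if there is none. The symbol $\dot V_\pi$ is expanded by the chain rule. Idle coordinates have zero velocity.

The *truncated system* with parameters $(I,\kappa,\nu)$ ignores the levels above $I$, takes $\kappa>0$, and replaces $\nu_I$ by a constant $\nu\in[-1,1]$.

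**Lemma 2.** *In the full and in the truncated system, the first two lines of (7) have a unique solution with $\|\dot q\|:=\sup_\alpha|\dot q_\alpha|/(n_j\rho_\alpha^k)<\infty$. It satisfies*

$$|\dot q_\alpha-V_\alpha|\le\rho_\alpha^k. \tag{8}$$

**Proof.** The equations are affine in $\dot q$. Let $\pi$ have level $j$ and its child level $i$. By (3), (4) and the derivative bounds for $V_\pi$,

$$
|\beta_\pi\dot V_\pi|\le Cn_j^2\tau_j^{\varepsilon/2}(1+\|\dot q\|)\rho_\pi^k,
\qquad |y_\alpha|\le Cn_i\tau_i^k(1+\|\dot q\|).
$$

By (P1), $\tau_i^k\le(2\rho_\pi\tau_i/\tau_{i-1})^k$. Both terms are therefore arbitrarily small multiples of $(1+\|\dot q\|)\rho_\pi^k$, uniformly in $\pi$. Since $\|V\|\le C$, the contraction principle gives the result. ∎

So (7) defines a vector field for $x$. Let $F$ be the full field on $X$, with $\kappa=0$.

The truncated field is bounded and continuous in $(t,x,\nu)$. At the ends of a slot this holds because its velocities tend to zero and its weight $\lambda_\alpha$ vanishes. Along any truncated solution, the numbers $\dot q_\alpha$ are the actual derivatives of the functions in (6). This follows by induction on the level: since $\dot\beta_\pi=1$ on $\alpha$, we get $\dot P_\alpha=\varsigma_\alpha y_\alpha$ and $\dot p_\alpha=|\varsigma_\alpha|y_\alpha$.

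**Lemma 3.** *Let a truncated solution start with $|x_\alpha|\le\ell_\alpha$ and with zero idle coordinates. Then idle coordinates remain zero, and*

*i) $-\ell_\alpha\le q_\alpha\le a_\alpha+\ell_\alpha$, $\ |b_\alpha|\le2\ell_\alpha$ and $|x_\alpha|\le3\ell_\alpha$;*

*ii) $\frac d{dt}|b_\alpha|\le-2K|b_\alpha|^{k/K}$ whenever $|b_\alpha|>\kappa$;*

*iii) $|\frac d{dt}H_I-\nu|\le1/100$.*

**Proof.** By (5) and (8),

$$
\dot q\le-(C_0-1)\rho^k\ \text{ on }[0,a/4],\qquad
\dot q\ge(C_0-1)\rho^k>|\dot\ell|\ \text{ for }q\le-\ell.
$$

Symmetric bounds hold at the other end. Hence the stated range of $q$ is invariant. For large $C_0$, (4) also gives

$$\dot\phi\le-2K\min(\phi,2\ell)^{k/K}\qquad(0\le q\le a/4).$$

Next, (7) yields

$$\dot b=-(1-|\varsigma|)\dot\phi-2K|\varsigma|\operatorname{sgn}(b)\min(|b|,2\ell)^{k/K}.$$

We claim that

$$
\frac d{dt}|b|\le-2K\min(|b|,2\ell)^{k/K}\qquad\text{if }\kappa\ell<|b|\le a/6. \tag{9}
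$$

This is clear if $|\varsigma|=1$. Otherwise we may assume by symmetry that $p<\kappa\ell$. Then $b<0$ and $|b|\le\phi\le a/4$, so the bound on $\dot\phi$ gives (9).

Since $2K(2\ell)^{k/K}>2|\dot\ell|$, the inequality $|b|\le2\ell$ is invariant. Also $|q-\phi|\le\ell$, so $|x_\alpha|\le3\ell$.

The bounds in i) hold at the starting time. They hold in the limit at the beginning of any slot that is entered with $x_\alpha=0$, and they force $x_\alpha=0$ at its end. Induction over successive slots proves i), and (9) then gives ii).

Finally, (5), (8) and i) show that the level-$j$ part of $H_I$ has derivative

$$\sum_\alpha\lambda_\alpha(\Psi_\alpha+\nu_j)+O(1/n_j)=\nu_j-\nu_{j-1}+O(1/n_j).$$

Together with $\dot x_0=\nu_0$, the sum telescopes to iii). ∎

### 3.4. Regularity and dimension

**Lemma 4.** *Let $(t,x)\in X$, and let $(t',x')$ be within a small distance $d$ of it.*

*i) Let $F'$ be a truncated field with $\tau_{I+1}^K\le d$ and $\kappa\le d$, or let $F'=F$ if $(t',x')\in X$. Then*

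$$|F(t,x)-F'(t',x')|\le d^{k/K-O(\varepsilon)}.$$

*ii) If both points lie in $X$, their values of $H$ differ by at most $d^{1/K-o(1)}$.*

*Moreover, $X\cap\{x_0=0\}$ has finite upper box dimension.*

**Proof.** Write $\Delta$ for the absolute difference of a quantity at the two points. Let $J$ be the last level with $\tau_J^K\ge d$. Then $J=O(\log\log(1/d))$, so $C^J=d^{-o(1)}$. Induction on the level in (6), using (3), gives

$$
\Delta P_\alpha+\Delta q_\alpha+\Delta b_\alpha\le d^{1-o(1)} \tag{10}
$$

for slots of level at most $J+1$ that are live at both points. A level $j\le J$ therefore changes $H$ by at most $\tau_j^{-k}d^{1-o(1)}$. The remaining levels contribute $O(d^{1/K})$. This proves ii).

For i), call a slot *major* if $\rho_\alpha(t)\ge d^{(1-2\varepsilon)/K}$. All other slots have $|\dot q_\alpha|+|y_\alpha|\le d^{k/K-O(\varepsilon)}$ at both points. They include all slots of level at least $I$. Major slots have level at most $J$ and are live at both points, with comparable $\rho_\alpha$.

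Subtract the two copies of (7) for a major slot. By (3), (10) and the derivative bounds, changing the arguments in $V$, $\beta\dot V$, $\partial_t\phi$ and $\partial_q\phi\,\dot q$, with the velocities held fixed, contributes at most

$$\rho_\alpha^{-1-O(\varepsilon)}d^{1-o(1)}\le d^{k/K-O(\varepsilon)}.$$

The term containing $b_\alpha$ obeys the last bound as well, because $b_\alpha=0$ at the first point.

It remains to treat the factor $\varsigma_\alpha$. If its two values differ, then $P_\alpha$ is within $d^{1-o(1)}$ of $a_\alpha\mathbb Z$. Since $p_\alpha=\phi_\alpha$ on $X$, both values of $\phi_\alpha$ are then within $d^{1-o(1)}$ of $\{0,a_\alpha\}$. By (4), both values of $|y_\alpha|$ are at most $d^{k/K-o(1)}$.

Thus, for each major slot, $\Delta\dot q_\alpha$ is at most $d^{k/K-O(\varepsilon)}$ plus $C$ times the largest $\Delta\dot q$ at a higher level. Downward induction costs a factor $C^J$. The last line of (7) now gives i), since $\nu_0$ is Lipschitz.

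For the dimension, discard the levels above $J$. Divide $\mathbb T$ into $O(1/d)$ intervals of length at most $d$, single points being allowed, on each of which the set of live slots is constant. Classify the points of $X$ by

- the time interval;
- all integers $\lfloor P_\alpha/a_\alpha\rfloor$;
- the value, to accuracy $d$, of $q_\alpha$ for the smallest live slot in each register.

Within one class, the equations $p_\alpha=\phi_\alpha$ give $\Delta P_\alpha\le C(\Delta q_\alpha+d)$. Since $q_\pi=P_\alpha+\beta_\pi V_\pi$, downward induction shows that each class has diameter at most $d^{1-o(1)}$.

We have $|P_\alpha|\le2a_\pi$, so each integer takes at most $5a_\pi/a_\alpha$ values. The product along a register telescopes to at most $5^J/d$. There are therefore at most $d^{-6(K+1)-1-o(1)}$ classes. ∎

**Proof of Theorem 2.** Take $m$ copies of the construction with a common clock. The level-$j$ coordinates of $x$ and of $F$ are $O(\tau_j^{1/2})$. Hence a bound $d$ in the maximum norm gives a bound $d^{1-o(1)}$ in $\ell^2$, and Lemma 1 applies to the set of all sequences $(x_{j,\iota})$ occurring in $X$.

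Let $Y$ be the image of $X$ under the map $\xi=(t,x_0,L(x_{j,\iota}))$. Transport $(1,F)$ and $H-x_0$ to $Y$, and extend them to bounded Hölder maps on $\mathcal S$. This defines $f$ and $H$, and Lemma 4 gives their exponents.

A truncated state can be *completed* as follows. For the levels above $I$, in increasing order, choose the unique $q_\alpha\in[0,a_\alpha]$ with $\phi_\alpha=p_\alpha$. This operation is continuous, because the new coordinates satisfy $|x_\alpha|\le\ell_\alpha$. Taking $I=0$ shows that $X$ has points with any given $t$ and $x_0$. Since $H-x_0$ is bounded and independent of $x_0$ on $X$, the map $H$ is proper and onto as claimed.

For i), start truncated solutions with $\nu=0$ at the given point, and let $I\to\infty$ and $\kappa\to0$. By Lemma 3 they satisfy $|b_\alpha|\le\kappa$. A subsequence converges locally uniformly to a curve in $X$. By Lemma 4 this curve solves $\dot x=F$, and Lemma 3 iii) gives the Lipschitz bound.

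For ii), choose $I$ with $\tau_{I+1}\le h<\tau_I$. Given $\xi$, keep $t$ and $x_0$, and recover the coordinates of level at most $I$ by Hölder extensions of the inverse of $L$. Clip them to $|x_\alpha|\le\ell_\alpha$, and set the idle ones to zero. The result is continuous in $\xi$, and is within $h^{K+2\varepsilon}$ of the truncation of a point of $X$ whose image is nearest to $\xi$. By (10), it has

$$|b_\alpha|\le h^{K+\varepsilon},\qquad H_I=H(\xi)+o(h).$$

For a slot that is not live at that point of $X$, the first bound follows from $|b_\alpha|\le2\ell_\alpha$.

Run the truncated system for time $h$ and complete the endpoint. By Lemma 3, every completed endpoint has all $|b_\alpha|\le\kappa$, and its output is within $h/100+o(h)$ of $H(\xi)+h\nu$. By compactness, the completed endpoints approach $X$ uniformly as $\kappa\to0$.

Lemma 4 and (2) show that these endpoints are within $h^{K-O(\varepsilon)}$ of the endpoint of the solution from i), started at the chosen point of $X$. By (2) again, the same is true in $\mathcal S$ of every solution of $\dot\xi=f(\xi)$ from $\xi$.

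Fix a small enough $\kappa$, and replace the truncated field by a close smooth approximation. Its endpoints depend continuously on $(\xi,\nu)$. By the Arzelà–Ascoli theorem, they are uniformly close to endpoints of the original truncated system. Completing them and mapping to $\mathcal S$ gives $R$. ∎

## 4. ERS design using encoded derivatives

The output $H$ has Hölder exponent only about $1/K$, whereas the compensation term needs about $k/K$. We recover the factor $k$ by making $H$ follow an encoding of the disturbance and its derivatives.

For $z=(z_0,\dots,z_{k-1})$, put

$$
\|z\|_*=\max_i|z_i|^{1/(k-i)},\qquad Q_{t,z}(u)=\sum_{i<k}z_i\frac{(u-t)^i}{i!}.
$$

For a signal $w$, write $\mathbf w=(w,\dots,w^{(k-1)})$.

**Lemma 5.** *For every $c_0>0$ there are $m$ and a continuous map $\Theta:\mathbb T\times[-3,3]^k\to\mathbb R^m$ such that*

$$c\|z-z'\|_*^{1+2\varepsilon}\le|\Theta(t,z)-\Theta(t,z')|\le c_0\|z-z'\|_*.$$

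*Moreover, $t\mapsto\Theta(t,\mathbf w(t))$ is $c_0$-Lipschitz as long as $|w^{(k)}|\le1$ and $\mathbf w$ stays in the cube.*

**Proof.** Let $\chi$ be a smooth bump supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. For $\tau=2^{-j}$ with $j\ge1$, and for $i<k$, consider the complex function

$$
\tau\sum_{u}\chi\Big(\frac{t-u}{\tau}\Big)\exp\Big(\sqrt{-1}\,\frac{Q^{(i)}_{t,z}(u)}{\tau^{k-i}}\Big).
$$

Take one sum over the even multiples $u$ of $\tau$ and one over the odd multiples. Collect these $2k$ functions in a vector $\Theta_j$.

Along a signal,

$$\frac d{dt}Q^{(i)}_{t,\mathbf w(t)}(u)=w^{(k)}(t)\frac{(u-t)^{k-1-i}}{(k-1-i)!},$$

so $\Theta_j$ is $C$-Lipschitz in time.

At a fixed time, the $k$ phase differences are obtained from the numbers $(z_i-z_i')/\tau^{k-i}$ by a bounded triangular matrix with unit diagonal. Hence $|\Theta_j(t,z)-\Theta_j(t,z')|\le C\|z-z'\|_*$ for every $j$. If $\|z-z'\|_*$ is small, choose $\tau$ comparable to it and large enough that all phases differ by at most one. Some phase then differs by at least $c$, which gives the reverse inequality for this $j$.

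The map $(z,(\Theta_j/j)_{j\ge1})$ into $\ell^2$ therefore satisfies both upper bounds, up to a constant, and the lower bound with exponent one and a logarithmic loss. It is Hölder in $(t,z)$ and has geometrically decaying tails, so Lemma 1 applies to its image. Compose it with $L$ and multiply by a small constant. ∎

Fix such a $\Theta$, with $c_0\le1/100$ small in terms of $k$, and apply Theorem 2 with its $m$. For $\xi\in\mathcal S$ with clock $t$, and for $z\in[-2,2]^k$, define

$$\delta(\xi,z)=\operatorname{dist}(\xi,Y)+|H(\xi)-\Theta(t,z)|^K.$$

**Lemma 6.** *There are an exponent $\gamma_1=k/K-O(\varepsilon)$ and a bounded $\gamma_1$-Hölder function $\Omega$ on $\mathcal S$ such that*

$$|\Omega(\xi)-z_0|\le C\delta(\xi,z)^{\gamma_1}. \tag{11}$$

**Proof.** Take two pairs and put $u=|\xi-\xi'|+\delta(\xi,z)+\delta(\xi',z')$. Suppose that $u$ is small. Let $z''$ be the vector of derivatives of $Q_{t',z'}$ at $t$. Then $|z''_0-z'_0|\le Cu$, and Lemma 5 gives

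$$|\Theta(t,z)-\Theta(t,z'')|\le Cu^{1/K-O(\varepsilon)}.$$

Hence $\|z-z''\|_*\le Cu^{1/K-O(\varepsilon)}$, and so $|z_0-z_0'|\le Cu^{\gamma_1}$. After enlarging $C$, this holds for all $u$. Define

$$\Omega(\xi)=\inf_{\xi',z'}\big\{z_0'+C(|\xi-\xi'|+\delta(\xi',z'))^{\gamma_1}\big\},$$

clipped to $[-2,2]$. This function is $\gamma_1$-Hölder. The upper bound in (11) follows by taking $(\xi',z')=(\xi,z)$. The lower bound follows from the pairwise estimate and the subadditivity of $u^{\gamma_1}$. ∎

Decreasing $\gamma_1$ by $O(\varepsilon)$ if necessary, we assume that $\gamma_1\le k/K$ and that $f$ is also $\gamma_1$-Hölder.

## 5. ERS redesign: Exact disturbance rejection

The internal model has many solutions. We now add feedback that excludes every solution except those reproducing the actual disturbance.

**Theorem 3.** *Let $0<\gamma<k/K$. There is a finite-dimensional system*

$$\dot{\tilde e}=w-\hat w(\tilde e,v),\qquad\dot v=\hat g(\tilde e,v),\qquad \tilde e(0)=0,\quad v(0)=v_0,$$

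*with bounded $\gamma$-Hölder maps $\hat w$ and $\hat g$, having the following property. If $w\in\mathcal W^k(1)$ and $\mathbf w(0)=0$, then every solution has $\hat w=w$ for all $t\ge0$.*

The state is $v=(\xi,\omega,\mathbf m,\eta)$. Here $\omega\in\mathbb R^2$ is a timer, $\mathbf m\in\mathbb R^k$ holds measurements, and $\eta\in\mathbb R^N$ holds a correction. These three start at zero. The state $\xi$ starts in $Y$, with $t=0$ and $H(\xi)=\Theta(0,0)$. The *base system* is

$$\dot\xi=f(\xi),\qquad \hat w=\Omega(\xi),$$

with the other variables at rest. To it we add a sequence of terms $B_h$, called *guards*, all of which use the same auxiliary variables.

### 5.1. One guard

For small $h$, put

$$
h'=h^{1+\sqrt\varepsilon},\qquad d=(h')^K,\qquad D=h^{K-\sqrt\varepsilon},\qquad h''=hd/D.
$$

For small $\varepsilon$ these scales satisfy

$$
(h')^{1-O(\varepsilon)}=o(h),\qquad d^{1-O(\varepsilon)}=o(h^{K+\sqrt\varepsilon}),\qquad hD^{k/K-O(\varepsilon)}=o(D). \tag{12}
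$$

Mollify $f$ at scale $D$ to obtain $\bar f$, with flow $\varphi$. By (12), $|\bar f-f|=o(D/h)$ and $\operatorname{Lip}\bar f=o(1/h)$. Let

$$Z=\{\xi:\ \delta(\xi,z)\le d\text{ for some }z\in[-1,1]^k\}.$$

Take a circle of radius $d$ through the origin of the $\omega$-plane. Rescale the polar angle about its centre to a variable $\theta\in\mathbb R/(h+2h')\mathbb Z$, with the origin at $\theta=-h'$. Every term of the guard is multiplied by a Lipschitz cut-off that equals one within $d/4$ of the circle and zero beyond $d/2$. The guard rotates $\omega$ about the centre at the rate

$$
\dot\theta=\min\Big\{1,\ \frac{\operatorname{dist}(\xi,Z)}d+\Big(\frac{|\tilde e|}d-1\Big)_++\Big(\frac{4|\theta+h'|}{h'}-1\Big)_+\Big\}. \tag{13}
$$

A passage through $-2h'\le\theta\le0$ is a *rest*. During a rest the guard does nothing else. A passage through $0\le\theta\le h$ is a *run*, and it takes time exactly $h$.

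During a run the guard replaces $f$ by $\bar f$, with linear transitions of duration $h''$ at both ends. It also performs four steps, in successive intervals of length $h/8$ starting at $\theta=h/8$. Below, $\psi\ge0$ denotes a fixed smooth bump of integral one, translated so that $\psi(\theta/h)$ is supported in the relevant interval. The function $\operatorname{sat}_D$ clips each component to $[-D,D]$.

**i. Erase.** Each component $u$ of $(\mathbf m,\eta)$ obeys

$$\dot u=-CD^{1/K}h^{-1}\psi(\theta/h)\,\mathrm{sig}^{k/K}(u).$$

For large $C$, this sends all the values that occur below to zero.

**ii. Measure.** For $0\le i<k$,

$$\dot{\mathbf m}_i=h^{-1}\psi_i(\theta/h)\operatorname{sat}_D(\tilde e).$$

The fixed smooth functions $\psi_i$ are supported in $(\frac14,\frac38)$. They are chosen so that, for $0\le l\le k$, the integral $\int\psi_i(u)u^l/l!\,du$ is one if $l=i+1$ and zero otherwise.

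**iii. Write.** The variable $\eta$ is taken from zero to a value $\mathcal C(\xi_0,\mathbf m)$, where $\xi_0=\varphi_{-\theta}(\xi)$. The map $\mathcal C$ is specified below. It is Lipschitz and bounded by $D$, but its Lipschitz constant is not controlled. We therefore read it at a very small amplitude and amplify the result.

Put $u=\theta-3h/8$. Let $\Lambda$ be a fixed nondecreasing $C^{1,1}$ function of $u/h$ that equals $0$ for $u\le0$, $(u/h)^K$ for $0\le u\le h/16$, and $1$ for $u\ge h/8$. Let $\chi_0$ be a cut-off equal to one for $u\le u_0$ and to zero for $u\ge2u_0$. Set

$$
\dot\eta=\frac{d\Lambda}{du}\Big[\chi_0\,\mathcal C(\xi_0,\mathbf m)+(1-\chi_0)\operatorname{sat}_D(\eta/\Lambda)\Big]. \tag{14}
$$

Both $\xi_0$ and $\mathbf m$ are constant during this step, so the unique solution is $\eta=\Lambda\mathcal C$. We take $u_0>0$ so small that the dependence through $\mathcal C$ has Lipschitz constant at most one.

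**iv. Move.** The term $h^{-1}\psi(\theta/h)\eta$ is added to $\dot\xi$, leaving the clock unchanged.

After these steps, the term $\operatorname{sat}_D(\tilde e)/h''$ is added to $\hat w$ for $3h/4\le\theta\le h$, again with transitions of duration $h''$.

The steps produce values $|(\mathbf m,\eta)|\le C_1D$, with $C_1$ depending only on $k$. The $(\mathbf m,\eta)$-components of the guard are cut off between the radii $C_1D$ and $2C_1D$.

It remains to define $\mathcal C$. Let $\hat z\in[-1,1]^k$ be obtained by clipping the numbers

$$
h^{-i-1}\Big(\mathbf m_i+\frac1h\int_0^h\psi_i(\theta/h)\int_0^\theta\Omega(\varphi_u\xi_0)\,du\,d\theta\Big). \tag{15}
$$

With $t_0$ the clock of $\xi_0$, put

$$\nu=\operatorname{sat}_1\big((\Theta(t_0,\hat z)-H(\xi_0))/h\big).$$

Follow $\bar f$ from $\xi_0$ for time $h$, applying step iv with a constant $\eta$. The endpoint is $\varphi_h\xi_0+\eta$ plus a function of $\eta$ that vanishes at zero and has Lipschitz constant $o(1)$. Hence exactly one $\eta$ produces the endpoint $R(\xi_0,\nu)$. This $\eta$ is continuous in $(\xi_0,\mathbf m)$, and it is $o(D)$ by Theorem 2 ii). Let $\mathcal C$ be a globally Lipschitz map, bounded by $D$, that approximates it within $d$ on the compact set

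$$
\operatorname{dist}(\xi_0,Y)\le h^{K+\sqrt\varepsilon},\qquad|H(\xi_0)|\le\max|\Theta|+1,\qquad|\mathbf m|\le C_1D.
$$

**Lemma 7.** *The guard is bounded by $h^{k-O(\sqrt\varepsilon)}$. If $\varepsilon$ is small in terms of $k/K-\gamma$, its $C^\gamma$ norm is at most $h^c$.*

**Proof.** The size bound holds term by term. We check that each term has $\gamma_1$-Hölder seminorm at most $h^{-O(\sqrt\varepsilon)}$. Together, these two bounds are preserved under multiplication by the cut-offs, whose Lipschitz constants are $h^{-K-O(\sqrt\varepsilon)}$.

The seminorm bound is clear for $\bar f-f$ and for step i. The timer, steps ii and iv, and the term added to $\hat w$ have Lipschitz constants $h^{-1-O(\sqrt\varepsilon)}$, which suffices by interpolation. Here $\eta$ is clipped to $[-D,D]$ in step iv.

In (14), the $k/K$-Hölder seminorm with respect to $\eta$ is at most

$$C\,\frac{d\Lambda}{du}\,\Lambda^{-k/K}D^{1/K}\le CD^{1/K}/h.$$

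Since $K\ge2$, the explicit dependence on $u$, including that through $\chi_0$, has Lipschitz constant at most $CD/h^2$, whatever $u_0$ is. So (14) satisfies the bound too.

Interpolating between the size and the $\gamma_1$-seminorm proves the lemma. ∎

**Lemma 8.** *Let $w$ be as in Theorem 3. Suppose that a solution evolves from the preset initial state under the base system, the guard $B_h$, and a perturbation of size at most $h^{2K}$. Suppose that the perturbation acts only when $|\omega|\le h^{2K}$, and changes $(\mathbf m,\eta)$ only when $|(\mathbf m,\eta)|\le h^{2K}$. Then, for small $h$,*

$$\delta(\xi,\mathbf w)+|\tilde e|+|\omega|\le h$$

*for as long as these assumptions hold.*

**Proof.** The timer stays within $Ch^{2K}$ of its circle, and the perturbation vanishes during runs. Call a time *good* if

$$
\operatorname{dist}(\xi,Y)\le C_2d,\qquad|\tilde e|\le3d,\qquad|H(\xi)-\Theta(t,\mathbf w)|\le h/10,
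$$

where $C_2$ is a large fixed constant. Time zero is good. We consider a rest that begins at a good time, and the run that follows it, if there is one.

*The rest.* We claim that throughout the rest,

$$
\operatorname{dist}(\xi,Y)\le d^{1-O(\varepsilon)},\qquad|H(\xi)-\Theta(t,\mathbf w)|\le h/5,\qquad|\tilde e|\le h^{K-O(\varepsilon)}. \tag{16}
$$

Suppose that $\operatorname{dist}(\xi,Y)\le Cd$ at some time of the rest. Compare $\xi$ with a solution from Theorem 2 i), using (2). For a further time $10Kh'$ within the rest, the first bound in (16) holds, and $H(\xi)$ changes by at most $(h')^{1-O(\varepsilon)}=o(h)$. Together with (11), this proves (16) during the first $10Kh'$ units of time.

Now consider any later time of the rest, and the window of length $10Kh'$ that ends there. Call a time *calm* if the right-hand side of (13) is less than one. The timer advances by at most $2h'$ in the window, and the perturbation changes its rate by $o(1)$. So the times that are not calm have measure at most $3h'$. The window therefore contains calm times $t_1<\dots<t_K$, at least $h'$ apart.

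At time $t_1$, the state is within $d$ of a point $\xi'$ with $\delta(\xi',z)\le d$ for some $z\in[-1,1]^k$. Let $Q=Q_{t',z}$, where $t'$ is the clock of $\xi'$, and let $\mathbf Q=(Q,\dots,Q^{(k-1)})$. By the preceding comparison and Lemma 5,

$$\delta(\xi,\mathbf Q)\le d^{1-O(\varepsilon)}$$

from $t_1$ to the end of the window. By (11), $|\hat w-Q|\le(h')^{k-O(\varepsilon)}$ there.

At calm times $|\tilde e|\le2d$. So the function $\int_{t_1}^t(w-Q)$ has absolute value at most $(h')^{K-O(\varepsilon)}$ at the $K$ separated points $t_i$. Its $K$th derivative is bounded by one. Polynomial interpolation gives

$$\|\mathbf w-\mathbf Q\|_*\le(h')^{1-O(\varepsilon)}$$

on the window. This proves the first two bounds in (16). The third follows from (11) by integrating from $t_1$.

*The run.* Let it start at time $t_0$. From the end of the first transition until step iv, the point $\xi_0$ is constant and lies within $Cd$ of $\xi(t_0)$. By (12) and (16), it belongs to the set on which $\mathcal C$ was specified.

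Throughout the run, $\xi$ stays within $CD$ of a solution from Theorem 2 i). Hence

$$\delta(\xi,\mathbf w)\le D^{1-O(\varepsilon)}.$$

By (11) and (12), $|w-\Omega(\xi)|=o(D/h)$. Thus $|\tilde e|=o(D)$, and $\tilde e$ is never clipped.

During step ii,

$$
\tilde e(t_0+\theta)+\int_0^\theta\Omega(\varphi_u\xi_0)\,du
=\text{const}+\sum_{i<k}w^{(i)}(t_0)\frac{\theta^{i+1}}{(i+1)!}+O(h^K).
$$

By (15), $\|\hat z-\mathbf w(t_0)\|_*\le C_kh$, where $C_k$ depends only on $k$. Our choice of $c_0$ gives

$$|\Theta(t_0,\hat z)-\Theta(t_0,\mathbf w(t_0))|\le h/100.$$

In view of (16), the vector $\nu$ is not clipped.

At the end of the run, $\xi$ is within $Cd$ of $R(\xi_0,\nu)$, with $C$ independent of $C_2$. By Theorem 2 ii) and Lemma 5, we then have $\operatorname{dist}(\xi,Y)\le C_2d$ and

$$|H(\xi)-\Theta(t,\mathbf w)|\le h/50+h/100+h/100+o(h)\le h/10.$$

The term added to $\hat w$ reduces $|\tilde e|$ to at most $2d$ by the time $\theta=h-h''$. The last transition adds at most $d$. So the run ends at a good time, and induction completes the proof. ∎

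### 5.2. All guards together

**Proof of Theorem 3.** Choose $\varepsilon$ as in Lemma 7, a small $h_1$, and $h_{J+1}=h_J^{3K}$. Add all the guards $B_{h_J}$ to the base system. By Lemma 7, the sum is bounded and $\gamma$-Hölder. Solutions exist by Peano's theorem, and they are global.

Fix a solution and an index $J$. Let $[0,T_J)$ be the longest initial interval on which the first $J$ guards vanish along the solution. On this interval Lemma 8 applies with $h=h_{J+1}$, the later guards forming the perturbation. Hence

$$\delta(\xi,\mathbf w)+|\tilde e|+|\omega|\le h_{J+1}.$$

By (13), each of the first $J$ guards vanishes in a neighbourhood of every state satisfying this bound. Therefore $T_J=\infty$.

Since $J$ is arbitrary, all guards vanish along the solution and $\delta(\xi,\mathbf w)=0$. By (11), $\hat w=\Omega(\xi)=w$. ∎

The guards are thus never active along an actual solution. They serve to make every inexact motion of the internal model violate the differential equation.

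**Proof of Theorem 1 i).** It suffices to treat $w\in\mathcal W^k(\varpi)$. Let $\chi(t)$ be smooth, zero near $t=0$, and one for $t\ge T/2$. Then $\chi w$ vanishes near zero and belongs to $\mathcal W^k(\varpi')$ for a known $\varpi'$. Rescale the system of Theorem 3 by $\varpi'$, and connect it to (1) by

$$
s=-\hat w,\qquad\tilde e=\chi e-\zeta,\qquad
\dot\zeta=\dot\chi e+\chi\,(r(e)-\hat w)+\hat w,\qquad\zeta(0)=0.
$$

Then $\tilde e(0)=0$ and $\dot{\tilde e}=\chi w-\hat w$. So $\hat w=\chi w$, and

$$\dot e=r(e)+(1-\chi)w.$$

Take the double-power law

$$r(e)=-\frac{\pi}{(1-\gamma)T}\big(\mathrm{sig}^\gamma(e)+\mathrm{sig}^{2-\gamma}(e)\big).$$

Its settling time is at most $\int_0^\infty de/|r(e)|=T/2$. Hence $e=0$ for $t\ge T$.

To put the system in the form (1), write $\chi$ and $\dot\chi$ as smooth functions of a state equal to $\exp(-t)$. Generate the clock on $\mathbb T$ by a harmonic oscillator, extending all functions off its circle with a radial cut-off.

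All states are bounded. Indeed, $e$ is bounded, $\zeta=\chi e$, the auxiliary variables vanish, and $\xi$ stays in $Y$ with $H(\xi)$ bounded. ∎

## 6. Limits of ERS design

We prove the converse for a wider class of systems, which includes ERSs with several coupled channels.

**Theorem 4.** *Let $k=\lfloor\sigma\rfloor$, and consider*

$$\dot x=G(x)+bw,\qquad\hat w=\Omega(x),\qquad x(0)=x^0\in\mathbb R^N,$$

*with a constant vector $b$. Let $G$ and $\Omega$ be locally $\gamma$-Hölder with $\gamma>k/(k+1)$, or merely continuous if $k=0$. Then, for some $w\in\mathcal W^\sigma(\varpi)$, some maximal solution either is not global or has $\hat w\ne w$ at arbitrarily large times.*

Two classical facts on compact metric spaces are needed [19, Chapters VI and VIII]. First, a space has covering dimension at most $m$ if and only if every map from a closed subset into the sphere $S^m$ extends over the space. Second, let $\dim E\le m$ and let $A\subset E$ be closed. By Hopf's extension theorem, a map $f:A\to S^{m-1}$ extends over $E$ if the coboundary of $f^*[S^{m-1}]$ vanishes in the Čech group $\check H^m(E,A;\mathbb Z)$.

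**Lemma 9.** *Let $\mathcal K\subset\mathcal K'\subset\mathbb R^N$ be compact sets of the same dimension $m\ge1$. There are nonempty compact sets $A\subsetneq E\subset\mathcal K$ with the following property. Let $x\in E\setminus A$. Let $\Phi_n:[0,\tau]\times E\to\mathbb R^N$ be homotopies starting at the inclusion, whose distance from $\mathcal K'$ tends uniformly to zero. If the sets $\Phi_n([0,\tau]\times A)$ avoid a fixed neighbourhood of $x$, then $\operatorname{dist}(x,\Phi_n(\tau,E))\to0$.*

**Proof.** Choose a closed set $A\subset\mathcal K$ and a map $f:A\to S^{m-1}$ that does not extend over $\mathcal K$. A map into a sphere always extends to a neighbourhood. So Zorn's lemma gives a minimal compact set $E$, with $A\subset E\subset\mathcal K$, over which $f$ does not extend.

Suppose that the conclusion fails. Along a subsequence, an open ball $V$ about $x$ misses both $\Phi_n([0,\tau]\times A)$ and $\Phi_n(\tau,E)$.

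By minimality, $f$ extends over $E\setminus V$. Extend it further to a map of $E$ into the closed $m$-ball, and collapse the boundary of that ball to a point $*$. This gives a map $\hat f:E\to S^m$ that equals $*$ outside $V$.

Since $\dim\mathcal K'=m$, the map $\hat f$ extends over $\mathcal K'$ with value $*$ outside $V$. Give it the value $*$ on all of $\mathbb R^N\setminus V$, and extend it to a neighbourhood of its domain.

For large $n$, the composition $\hat f\circ\Phi_n$ is a null-homotopy of $\hat f:(E,A)\to(S^m,*)$. Hence $\hat f^*[S^m]=0$ in $\check H^m(E,A;\mathbb Z)$. This class is the coboundary of $f^*[S^{m-1}]$. By Hopf's theorem, $f$ extends over $E$, which is a contradiction. ∎

**Proof of Theorem 4.** We may assume that $\gamma<1$. Since $\mathcal W^{k+\mu}(\varpi)\subset\mathcal W^k(\varpi)$ for $k\ge1$, we may also assume that $\sigma=k+\mu$ with $0<\mu<1$. Suppose that all solutions are global and eventually exact.

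*Step 1: a state from which the system is always exact.* Let $\mathcal B$ be the set of compactly supported signals in $\mathcal W^\sigma(\varpi/2)$ whose derivatives of orders $0,\dots,k$ vanish at zero. Concatenations of such signals belong to $\mathcal W^\sigma(\varpi)$.

Consider the states reached from $x^0$ by finite concatenations. Suppose that from each of them some signal in $\mathcal B$ and some solution give $\hat w\ne w$ at a time $t\ge1$. Infinitely many concatenations then produce a solution that is not eventually exact.

So one of these states has no such continuation. Follow a solution from it for one unit of time with $w=0$. This gives a state $x_*$ from which $\hat w=w$ for all $t\ge0$, for every signal in $\mathcal B$ and every solution.

*Step 2: the state determines $k$ derivatives.* For small $c>0$, consider signals on intervals $[0,t]$ with $t\le c$, whose derivatives of orders $0,\dots,k$ vanish at zero and whose $k$th derivative is $\mu$-Hölder with constant $c$. They extend to members of $\mathcal B$. The corresponding solutions from $x_*$ stay in a fixed ball.

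Let $\mathcal K_c$ be the set of their endpoints $x(t)$. By the Arzelà–Ascoli theorem, the set of tuples

$$\big(x(t),w(t),\dots,w^{(k)}(t)\big)$$

is compact. We claim that the first entry determines the others.

For $k=0$ this is the identity $w=\Omega(x)$. For $k\ge1$, take two tuples with the same first entry, and continue each signal by its Taylor polynomial of degree $k$. For a short time $u$, both continued solutions are exact. They therefore solve the same $\gamma$-Hölder equation

$$\dot x=G(x)+b\,\Omega(x)$$

from the same point. They separate by at most $Cu^{1/(1-\gamma)}$, so the two polynomials differ by at most

$$Cu^{\gamma/(1-\gamma)}=o(u^k).$$

Hence the polynomials coincide.

By compactness, the derivatives are continuous functions of the state. Write $W(x)$ for the derivative of order $k$.

*Step 3: the last derivative cannot be rough.* Each $\mathcal K_c$ contains a nonconstant path, so $1\le\dim\mathcal K_c\le N$. The sets increase with $c$. Choose $c<c'$ with equal dimensions, and take $A\subsetneq E\subset\mathcal K_c$ from Lemma 9.

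For large $M$, the function $W+M\operatorname{dist}(\cdot,A)$ attains its maximum on $E$ at a point $x\notin A$.

For $y\in E$, let $w_y$ be the continuation that starts with the derivatives determined by $y$ and satisfies

$$w_y^{(k)}(u)=W(y)-(c'-c)u^\mu.$$

It depends continuously on $y$. For $u\le\tau\le c'-c$, every solution from $y$ driven by $w_y$ stays in $\mathcal K_{c'}$.

Approximate $G$ locally uniformly by smooth fields, and let $\Phi_n(u,y)$ be the corresponding solutions driven by $w_y$. These are homotopies. By the Arzelà–Ascoli theorem, their distance from $\mathcal K_{c'}$ tends uniformly to zero. They move points by at most $C\tau$, so for small $\tau$ the paths starting in $A$ avoid a neighbourhood of $x$.

By Lemma 9 and compactness, there are a point $y\in E$ and an actual solution, driven by $w_y$, that goes from $y$ to $x$ in time $\tau$. Hence

$$W(y)=W(x)+(c'-c)\tau^\mu,\qquad|y-x|\le C\tau.$$

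The maximality of $x$ gives $(c'-c)\tau^\mu\le CM\tau$. This is false for small $\tau$. ∎

**Proof of Theorem 1 ii).** Take $x=(e,v)$ and $\Omega=-(r+s)$. Once $e$ has settled, (1) gives $\Omega(x)=w$. So Theorem 4 applies. ∎

The same threshold governs the differentiation of a measured signal.

**Corollary 1.** *Let $k=\lfloor\sigma\rfloor$. Consider finite-dimensional differentiators $\dot v=g(y,v)$, $\hat w=\Omega(y,v)$, with preset $v(0)$, for noise-free signals $y$ with $\dot y\in\mathcal W^\sigma(\varpi)$. If $0<\gamma<k/(k+1)$, locally $\gamma$-Hölder maps can make every solution exact after any predefined time. If $\gamma>k/(k+1)$, such maps cannot make every solution global and eventually exact.*

**Proof.** For existence, use the rescaled system of Theorem 3 with $\tilde e=\chi y-\zeta$ and $\dot\zeta=\dot\chi y+\hat w$, as in Section 5.2. For the converse, apply Theorem 4 to $x=(y,v)$ with $w=\dot y$. ∎

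## 7. Conclusion

We have found the Hölder threshold for exact, finite-time rejection of disturbances by a finite error recurrence system. For a bounded class of smoothness $\sigma$, it equals $\lfloor\sigma\rfloor/(\lfloor\sigma\rfloor+1)$. Below it, every solution can be made to settle in predefined time from any initial error. Above it, no choice of activation functions and no number of neurons suffices.

The construction is an existence result. It uses structure at infinitely many scales, a preset internal state and a noise-free error, and we give no estimate of its number of neurons or of its sensitivity to noise. Whether the endpoint exponents $k/(k+1)$, $k\ge1$, can be attained remains open.
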